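\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Ic}{\mathcal I}
\newcommand{\Lr}{\mathscr L}
\allowdisplaybreaks

\begin{document}
\title{On the Smallest Achievable Rate in Secure Index Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A deterministic secure index code can be too long as well as too short: Liu, Ong, Sadeghi, Aboutorab and Sharififar proved a lower bound on every securely achievable symmetric rate. We ask for the exact limit. For problems that admit a linear code with a certain slack, including all problems with only eavesdroppers, we determine the closure of the set of achievable symmetric rates in terms of the almost entropic cone. The codes have zero error, perfect security and no keys. When there are only eavesdroppers, one for each message, the amount of information that linear codes must withhold is the linear broadcast rate of an ordinary index coding problem. We show that this duality fails in both directions for general codes. Withholding $2+\epsilon$ message lengths can suffice while the broadcast rate is arbitrarily large, and the constant $2$ is sharp. The amount withheld can also exceed the broadcast rate by a polynomial factor.
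\end{abstract}

\section{Introduction}

In index coding \cite{BK,BBJK}, a server uses one noiseless broadcast to deliver messages to receivers that already know some of them. Secure index coding \cite{DSC,Ong,LVKS} requires in addition that certain parties learn nothing about certain individual messages. Liu \emph{et al.} \cite{source} treat eavesdroppers and curious receivers in one model with a deterministic encoder. Their second theorem is unusual in that it bounds every securely achievable symmetric rate from \emph{below}. An encoder with too many codewords leaves too few message tuples behind each of them to hide anything.

Here we ask how small the rate can actually be. Equivalently, how much can the server reveal about the messages as a whole while revealing nothing about any prohibited message? The question is nontrivial even when there are no legitimate receivers.

Section \ref{sec:model} gives the model and a general outer bound. In Section \ref{sec:interval}, we prove that the outer bound is exact for problems with \emph{slack} (Theorem \ref{thm:main}). This determines both their smallest rate and their symmetric secure capacity. A problem has slack, for instance, if it has no legitimate receivers, or if every legitimate receiver knows at least two more messages than every party under a security constraint. Without slack, the outer bound can fail to be achievable.

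In Section \ref{sec:dual}, we associate with a digraph $G$ an eavesdropper-only problem whose smallest rate is $1/(n-\eta(G))$. For linear codes, $\eta$ coincides with the broadcast rate $\beta$. For general codes, we find digraphs with $\eta\le 2+\epsilon$ and $\beta$ arbitrarily large (Theorem \ref{thm:unbounded}), and digraphs with $\eta\ge n^{\theta}\beta$ for a fixed $\theta>0$ (Theorem \ref{thm:poly}). We also show that it is undecidable whether the lower bound of \cite{source} equals the smallest rate. The main tool, proved in Appendix \ref{app}, approximates any almost entropic function by strings that satisfy its independence relations exactly and are generated from a nearly minimal number of fair bits.

Entropy functions describe many capacity regions once small errors are allowed; see \cite{CG}. Exact constraints were known to cost nothing in index coding without security \cite{LE}, in a model with shared keys \cite{MAG}, and for linear secure network codes \cite{MGA}. Theorem \ref{thm:main} concerns nonlinear codes without keys. Kupavskii and Terekhov \cite{KT} realize the functional dependencies of an almost entropic function exactly, and Rassouli \emph{et al.} \cite{RRG} maximize disclosure by randomized mechanisms that hide each sample.

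The closest results are in secret sharing. Building on Kaced \cite{Kaced} and Csirmaz \cite{Csirmaz}, Kapre \cite{Kapre} showed that duality can change the cost of perfect schemes. Peng \cite{Peng} showed that perfect schemes approach the almost entropic optimum, and Lasri \cite{Lasri} obtained polynomially growing duality gaps. We know the last two papers only through the account in \cite{Kapre}, so their methods may overlap with the real-valued part of Appendix \ref{app}. A dealer may use arbitrary probabilities and enlarge the shares. Our server must partition a uniform cube, and this requires control of denominators as well.

We write $[n]=\{1,\dots,n\}$, identify $j$ with $\{j\}$, and put $h(S|T)=h(S\cup T)-h(T)$ for a set function $h$. Logarithms are binary. Linear means linear over $\mathbb F_2$, which includes linearity over $\mathbb F_{2^s}$.

\section{System Model and Preliminaries}\label{sec:model}

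\subsection{System Model and Problem Setup}

We use the model of \cite{source} with equal message lengths. The messages $X_1,\dots,X_n$ are independent and uniform on $\{0,1\}^t$, $t\ge1$. A problem is a list of parties $(W_i|A_i,P_i)$, $i\in[m]$, where the disjoint sets $W_i,A_i,P_i\subseteq[n]$ are the requested, known and prohibited messages. Party $i$ is a legitimate receiver if $W_i\ne\emptyset$, and an eavesdropper otherwise. A code is a \emph{surjective} map $\phi:\{0,1\}^{tn}\to[M]$. It is \emph{valid} if $Y=\phi(X_{[n]})$ satisfies
\[
H(X_{W_i}|Y,X_{A_i})=0,\qquad I(X_j;Y|X_{A_i})=0,\qquad i\in[m],\ j\in P_i .
\]
Its \emph{length} is $(\log M)/t$, and its rate is the reciprocal, with $1/0=\infty$.

Let $\Lr$ be the closure of the set of lengths of valid codes. If $\Lr\neq\emptyset$, the infimum and supremum of the achievable rates are
\[
R_{\min}=1/\max\Lr,\qquad C=1/\min\Lr .
\]
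We call $R_{\min}$ the smallest rate. Let $\overline{A_i}$ be the smallest set $A\supseteq A_i$ such that $A_{i'}\subseteq A$ implies $W_{i'}\subseteq A$ for all $i'$. Under a valid code, party $i$ can decode all of $X_{\overline{A_i}}$.

\subsection{Existing Results and an Outer Bound}

Let $\Ac(E)$ be the closure of the set of entropy functions $S\mapsto H(Z_S)$ of finitely valued random vectors $(Z_e)_{e\in E}$. It is a convex cone of polymatroids, whose members are called \emph{almost entropic}. Given $h$ on $E$ and sets $B\subseteq E$ and $L_s\subseteq E$, $s\in E'$, we call the function $S\mapsto h(\bigcup_{s\in S}L_s\,|\,B)$ on $E'$ a \emph{substitution} of $h$.

\begin{proposition}[Mat\'u\v s \cite{Matus07}; Mat\'u\v s and Csirmaz \cite{MC}]\label{prop:closure}
If $h\in\Ac(E)$, then all substitutions of $h$ and the following functions of $S\subseteq E$ are almost entropic:
\begin{enumerate}
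\item[(i)] $\min_{J\subseteq S}\{h(J)+\sum_{e\in S\setminus J}c_e\}$, for any $c_e\ge0$;
\item[(ii)] $\min\{h(S),h(S\cup e)-c\}$, for any $e\in E$ and $0\le c\le h(e)$;
\item[(iii)] $h(S)-\sum_{e\in S}h(e|E\setminus e)$.
\end{enumerate}
\end{proposition}

We identify a matroid with its rank function $r$. Its dual is $r^*(S)=|S|+r(E\setminus S)-r(E)$.

\begin{proposition}[Csirmaz {\cite[Sec.~4]{Csirmaz}}, after Kaced \cite{Kaced}]\label{prop:matroid}
There is an almost entropic matroid $r_0$ whose dual is not almost entropic.
\end{proposition}

Loops and coloops are direct summands, so we may and do assume that $r_0$ has none.

For a given problem, define the compact convex set
\[
\Fc=\{f\in\Ac([n]):\ f(j)\le1\ \ (j\in[n]),\quad f(W_i|A_i)=0,\quad f(j|A_i)=1\ \ (i\in[m],\,j\in P_i)\}.
\]

\begin{lemma}\label{lem:outer}
For every problem, $\Lr\subseteq\{n-f([n]):f\in\Fc\}$.
\end{lemma}
\begin{IEEEproof}
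For a codeword $y$ of a valid code, put $f_y(S)=H(X_S|Y=y)/t$. If $j\in P_i$, then $X_j$ is uniform and independent of $(Y,X_{A_i})$. Together with decodability, this gives $f_y\in\Fc$. The $M$ sets $\phi^{-1}(y)$ have sizes $2^{tf_y([n])}$ and partition a set of size $2^{tn}$. Thus $n-(\log M)/t$ lies between the least and greatest $f_y([n])$. The claim follows because $\Fc$ is convex and compact.
\end{IEEEproof}

The lower bound in \cite[Thm.~2]{source} states that $R_{\min}\ge1/(n-k)$ whenever there are messages $j_1,\dots,j_k$ and parties $i_1,\dots,i_k$ with
\begin{equation}\label{eq:chain}
j_l\in P_{i_l},\qquad \{j_1,\dots,j_{l-1}\}\subseteq\overline{A_{i_l}},\qquad l\in[k].
\end{equation}
Lemma \ref{lem:outer} contains this bound, since \eqref{eq:chain} forces $f([n])\ge k$ on $\Fc$.

\section{The Interval of Achievable Rates}\label{sec:interval}

The following proposition is proved in Appendix \ref{app}.

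\begin{proposition}[Exact realization]\label{prop:exact}
Let $h\in\Ac(E)$ and $\delta>0$. There are arbitrarily large $\tau$ for which one can find random binary strings $(Z_e)_{e\in E}$ and integers $d_S\le\tau(h(S)+\delta)$, $S\subseteq E$, with the following properties.
\begin{enumerate}
\item[(a)] Each $Z_e$ is uniform, and strings with the same $h(e)$ have the same length. If $e\notin A$ and $h(e|A)=h(e)$, then $Z_e$ is independent of $Z_A$.
\item[(b)] The probability of each value of $Z_S$ is at most $2^{-\tau(h(S)-\delta)}$ and is an integer multiple of $2^{-d_S}$.
\end{enumerate}
\end{proposition}

In particular, the length of $Z_e$ is within $\delta\tau$ of $\tau h(e)$. We will apply the proposition after adjoining an element $0$ that represents the codeword.

\begin{lemma}\label{lem:h}
Let $f\in\Ac([n])$ satisfy $f(j)\le1$ for all $j$. Then the function given by
\[
h(S)=|S|,\qquad h(S\cup0)=n-f([n])+f(S),\qquad S\subseteq[n],
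\]
is almost entropic.
\end{lemma}
\begin{IEEEproof}
Add to $f$ the entropy function of $n$ fair bits, with $0$ representing their concatenation. This gives the values $f(S)+|S|$ at $S$ and $f(S)+n$ at $S\cup0$. Proposition \ref{prop:closure}(i), with $c_j=1$ and $c_0=2n$, turns them into $|S|$ and $f(S)+n$. Now apply (ii) with $e=0$ and $c=f([n])$. The value at $S$ stays $|S|$ because $f([n])-f(S)\le n-|S|$.
\end{IEEEproof}

Proposition \ref{prop:exact} provides perfect security, but leaves each receiver with a short list of candidates. The next condition lets the server resolve these lists in secret.

\begin{definition}[Slack]
A problem has \emph{slack} if it has a valid linear code, of any length, whose codeword $Y^\circ$ satisfies
\begin{equation}\label{eq:slack}
H(X_{A_i}|Y^\circ,X_{A_{i'}},X_j)>0
\end{equation}
for every legitimate receiver $i$, every party $i'$ with $A_i\not\subseteq\overline{A_{i'}}$, and every $j\in P_{i'}$.
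\end{definition}

\begin{theorem}\label{thm:main}
If a problem has slack, then $\Lr=\{n-f([n]):f\in\Fc\}$. In particular,
\[
\frac1{R_{\min}}=n-\min_{f\in\Fc}f([n]),\qquad \frac1C=n-\max_{f\in\Fc}f([n]).
\]
\end{theorem}
\begin{IEEEproof}
Fix $f\in\Fc$. By Lemma \ref{lem:outer}, it suffices to show that $n-f([n])\in\Lr$. Put $J=\{j:f(j|[n]\setminus j)<1\}$. An element outside $J$ increases $f$ by $1$ when added to any set. If $J=\emptyset$, then $f(S)=|S|$, there are no legitimate receivers, and the constant code works. Assume $J\ne\emptyset$.

Apply Proposition \ref{prop:exact} to the function $h$ of Lemma \ref{lem:h}, with $\tau\geq 1/\delta$, and set $u=\lceil2\delta\tau\rceil$. The strings $Z_1,\dots,Z_n$ are independent, uniform and of equal length. Message $j$ will consist of three independent uniform parts,
\[
X_j=(Z_j,U_j,X_j^\circ),
\]
where $U_j$ has $u$ bits and $X_j^\circ$ has $O(u)$ bits. Implied constants depend only on the problem and on the linear code in \eqref{eq:slack}.

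\emph{Main transmission.} By (b), the conditional probabilities of $Z_0$ given $Z_{[n]}$ are multiples of $2^{-u}$. By (a), each $Z_j$ with $j\in[n]\setminus J$ is independent of all the other strings jointly, so these probabilities depend only on $Z_J$. The server can therefore produce the required joint law by setting
\[
Z_0=\psi\Big(Z_J,\ \bigoplus_{j\in J}U_j\Big)
\]
for a suitable deterministic function $\psi$.

\emph{Corrections.} For a legitimate receiver $i$, we have $h(W_i|A_i\cup0)=0$. By (b), at most $2^u$ values of $Z_{W_i}$ are possible given any value of $(Z_0,Z_{A_i})$. Let $\Theta_i$ consist of $U_{W_i}$ and the index of the true value in this list, padded to $(n+1)u$ bits.

\emph{Pads.} Call $c=(i',j)$ with $j\in P_{i'}$ a constraint, and call a legitimate receiver $i$ \emph{foreign} to $c$ if $A_i\not\subseteq\overline{A_{i'}}$. By \eqref{eq:slack} and linearity, some bit of $X_{A_i}$ in the linear code is then uniform given $(Y^\circ,X_{\overline{A_{i'}}},X_j)$. For each such pair $(i,c)$ and each $b\in[(n+1)u]$, run a separate copy of the linear code, and call this bit $\kappa_{i,c,b}$. From now on, $X_j^\circ$ and $Y^\circ$ collect the messages and codewords of all copies. Let $K_i$ be the string whose $b$th bit is $\bigoplus_c\kappa_{i,c,b}$, where an empty sum is zero. The server broadcasts
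\[
Y=\big(Z_0,\ Y^\circ,\ (\Theta_i\oplus K_i)_i\big),
\]
and the codeword alphabet is the range of this map.

\emph{Decoding.} Receiver $i$ obtains $X^\circ_{W_i}$ from $Y^\circ$. It knows $K_i$, so it also obtains $\Theta_i$, and hence $Z_{W_i}$ and $U_{W_i}$.

\emph{Security.} Fix $c=(i',j)$ and put $A=\overline{A_{i'}}$. Since $f(A|A_{i'})=0$, we have $f(j|A)=1$. We show that $X_j$ is uniform given $(Y,X_A)$.

All the bits $\kappa$ come from different copies. Hence the pads of the receivers foreign to $c$ are jointly uniform given $(Y^\circ,X^\circ_{A\cup j},Z_{[n]},U_{[n]})$. Their ciphertexts are independent of that tuple and can be ignored. Any other receiver has $A_i\cup W_i\subseteq A$, so its ciphertext is a function of $(Z_0,X_A)$ and can be ignored too. Next, $X_j^\circ$ is uniform given $(Y^\circ,X_A^\circ)$, and the linear copies are independent of $(Z_{[n]},U_{[n]})$. It remains to show that $(Z_j,U_j)$ is uniform given $(Z_0,Z_A,U_A)$.

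If $J\not\subseteq A\cup j$, then $U_{A\cup j}$ is independent of $(Z_0,Z_{[n]})$, and $Z_j$ is independent of $(Z_0,Z_A)$ by (a). If $J\subseteq A\cup j$, then $f(j|[n]\setminus j)=f(j|A)=1$. Thus $j\notin J$, so $J\subseteq A$ and $Z_0$ is a function of $(Z_A,U_A)$. The claim holds in both cases.

\emph{Length.} We have $t=\tau(1+O(\delta))$. Every value of $Z_0$ occurs and the rest of $Y$ has $O(u)$ bits, so $\log M=\tau(n-f([n])+O(\delta))$. Let $\delta\to0$.
\end{IEEEproof}

\begin{example}\label{ex:slack}
Condition \eqref{eq:slack} is vacuous if there are no legitimate receivers (use the constant code) or no prohibited messages (use the identity). Next, suppose that every legitimate receiver knows at least $a$ messages and every party with $P_i\ne\emptyset$ knows at most $a-2$. The syndrome of an $[n,a]$ Reed--Solomon code over $\mathbb F_{2^t}$ satisfies $H(X_S|Y^\circ)=t\min\{|S|,a\}$, so the problem has slack. Such codes are used in \cite{DSC,Ong}, and a margin of two messages also appears in \cite{LVKS}.
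\end{example}

\begin{corollary}
For a problem with slack, $C$ does not increase if we allow randomized encoders, vanishing error probability, and leakage $I(X_j;Y|X_{A_i})=o(t)$ as $t\to\infty$.
\end{corollary}
\begin{IEEEproof}
For such codes, put $f_t(S)=H(X_S|Y)/t$. By Fano's inequality, all limit points of $f_t$ lie in $\Fc$. Moreover, $\log M\ge I(X_{[n]};Y)=t(n-f_t([n]))$.
\end{IEEEproof}

\begin{remark}
The hypothesis of Theorem \ref{thm:main} cannot simply be dropped. Let $r$ be the non-Fano matroid, with closure operator $\mathrm{cl}$. Take a party $(\mathrm{cl}(A)\setminus A\,|\,A,[7]\setminus\mathrm{cl}(A))$ for every $A\subseteq[7]$. Then $\Fc=\{r\}$, as $r$ is representable over $\mathbb F_3$. Conditioning on a codeword of a valid code would represent $r$ by uniform variables on alphabets of size $2^t$. Such a representation requires odd alphabet size \cite{Matus99}, so $\Lr=\emptyset$.
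\end{remark}

\section{The Smallest Rate and the Broadcast Rate}\label{sec:dual}

Specify a digraph $G$ on $[n]$ by the sets $B_j\subseteq[n]\setminus j$ of vertices that are not out-neighbors of $j$. Consider the two problems
\[
\Hc(G):\ (\emptyset\,|\,B_j,\{j\}),\ j\in[n],\qquad\quad
\Ic(G):\ (\{j\}\,|\,[n]\setminus(B_j\cup j),\emptyset),\ j\in[n].
\]
The second is ordinary index coding, and its broadcast rate is $\beta(G)=\min\Lr(\Ic(G))$. For the first, put $\eta(G)=n-\max\Lr(\Hc(G))$. This is the number of message lengths that the server must withhold. By Theorem \ref{thm:main},
\begin{equation}\label{eq:eta}
\eta(G)=\min\{h([n]):\ h\in\Ac([n]),\ h(j|B_j)\ge1\text{ for all }j\}.
\end{equation}
Here we dropped the conditions $h(j)\le1$. Proposition \ref{prop:closure}(i) with all $c_e=1$ restores them, preserves $h(j|B_j)\ge1$, and does not increase $h([n])$.

For linear codes, the two problems are related by ordinary code duality. Let $\mathbf G$ be a generator matrix of the kernel of a linear encoder, with one block of $t$ columns for each message. The encoder is valid for $\Hc(G)$ exactly when, for each $j$, the columns of block $j$ are independent modulo the span of the blocks in $B_j$. This is also the condition for $x\mapsto\mathbf Gx$ to be valid for $\Ic(G)$. Thus the amount that linear codes must withhold is the linear broadcast rate, which is at least $\beta(G)$.

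To bound $\beta$ for general codes, let $\Dc(E)$ be the closed convex cone generated by the polymatroids
\begin{equation}\label{eq:D}
g(S)=I(X_S;Y|X_{E\setminus S})=H(Y|X_{E\setminus S})-H(Y|X_E),
\end{equation}
where the $X_e$ are independent and uniform on finite sets, and $Y$ is any finitely valued random variable. A valid code for $\Ic(G)$ gives, after division by $t$, a function $g\in\Dc([n])$ such that $g(j|B_j)=1$ for all $j$ and $g([n])$ is at most the length.

\begin{lemma}\label{lem:D}
The cones $\Dc$ are closed under substitution, and $r_0\notin\Dc$.
\end{lemma}
\begin{IEEEproof}
Substitution is linear, so consider a generator \eqref{eq:D}. Let $O$ be the set of elements outside $B$ and all $L_s$. Split each $X_e$ with $e\notin B\cup O$ into uniform additive shares in a cyclic group, one share for each $s$ with $e\in L_s$. Let $X'_s$ collect the shares of $s$, and put $Y'=(Y,X_O)$. An incomplete set of shares is independent noise. Hence \eqref{eq:D} for $(X',Y')$ equals $g(\bigcup_{s\in S}L_s|B)$.

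For a generator $g$, put $f(S)=H(X_S|Y)$. Then $g(S)=\sum_{e\in S}H(X_e)-f(E)+f(E\setminus S)$, and so
\[
\sum_{e\in S}g(e)+g(E\setminus S)-g(E)=f(S)-\sum_{e\in S}f(e|E\setminus e).
\]
The right side is almost entropic by Proposition \ref{prop:closure}. By linearity and continuity, the left side is almost entropic for all $g\in\Dc(E)$. For $g=r_0$ it equals $r_0^*$.
\end{IEEEproof}

The next proof finds a scale at which triangle inequalities are nearly tight. This idea is known in metric geometry as coarse differentiation \cite{EFW,LR}.

\begin{theorem}\label{thm:unbounded}
For all $\epsilon,K>0$, there is a digraph $G$ with $\eta(G)\le2+\epsilon$ and $\beta(G)\ge K$. In particular, every valid linear code for $\Hc(G)$ withholds at least $K$ message lengths. In contrast, $\eta(G)\le2$ implies $\beta(G)\le2$ for every digraph.
\end{theorem}
\begin{IEEEproof}
A \emph{partition of rank $a$} of a binary cube is a partition into $2^a$ blocks of equal size. We regard it as a random variable under the uniform measure. Write $\pi\le\sigma$ if $\sigma$ determines $\pi$, and $\pi\vee\sigma$ for the common refinement. We use two elementary facts. First, a permutation of the cube takes any tuple of independent such partitions to the partitions given by disjoint sets of coordinates. Second, if $\pi\le\sigma$, then $\sigma=\pi\vee\pi'$ for such a partition $\pi'$ independent of $\pi$: number the $\sigma$-blocks inside each $\pi$-block.

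\emph{Step 1: The digraphs.} Let $D=2t+\lfloor\epsilon t\rfloor$. The vertices of $G_t$ are the pairs $(\pi,\sigma)$ of independent partitions of $\{0,1\}^D$ of ranks $t$ and $D-t$. For a partition $\omega$, let $\widehat\omega$ be the set of vertices $(\pi,\sigma)$ with $\pi\le\omega$. Put $B_{(\pi,\sigma)}=\widehat\sigma$. The entropy function of the first components, divided by $t$, is feasible in \eqref{eq:eta}. Hence $\eta(G_t)\le D/t\le2+\epsilon$.

Suppose that $\beta(G_t)<K$ for all $t$. We will deduce that $r_0\in\Dc$, contrary to Lemma \ref{lem:D}. For each $t$, there is a function $g\in\Dc$ on the vertices with $g\le K$ and $g(v|B_v)=1$ for all $v$. By averaging, we make $g$ invariant under all permutations of $\{0,1\}^D$. We omit the hats in arguments of $g$.

\emph{Step 2: Choice of a rank.} Let $\varphi(a)$ be the value of $g$ at a partition of rank $a$, and put $\Lambda=K/\epsilon$. Choose $a\in\{t,\dots,D\}$ to maximize $\varphi(a)-\Lambda a/t$. Comparison with the value at $t$ gives $a+t\le D$. Maximality also gives
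\begin{equation}\label{eq:lip}
\varphi(a+u)-\varphi(a)\le\Lambda u/t,\qquad 0\le u\le t.
\end{equation}
Say that partitions $\pi,\pi'$ of rank $a$ are \emph{at distance $u$} if $\pi=\omega\vee\sigma$ and $\pi'=\omega\vee\sigma'$ for independent $\omega,\sigma,\sigma'$ of ranks $a-u,u,u$. By invariance, $\gamma(u)=g(\pi'|\pi)$ depends only on $u$. Both partitions lie below one of rank $a+u$, so $\gamma(u)\le\Lambda u/t$ for $u\le t$. Also $\gamma(t)\ge1$. Indeed, for $u=t$, refine $\pi$ to a partition $\sigma''$ of rank $D-t$ independent of $\sigma'$. The vertex $v=(\sigma',\sigma'')$ lies in $\widehat{\pi'}$, and $\widehat\pi\subseteq B_v$.

For any three partitions, the chain rule gives
\begin{equation}\label{eq:tri}
g(\pi'|\pi)+g(\pi''|\pi')-g(\pi''|\pi)=g(\pi'|\pi,\pi'')+\big[g(\pi''|\pi')-g(\pi''|\pi,\pi')\big].
\end{equation}
Both terms on the right are nonnegative. Exchanging coordinates in two stages thus shows that $\gamma$ is subadditive.

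\emph{Step 3: Choice of a scale.} Fix an integer $L\ge2$, and let $t=L^J$ with $J\to\infty$. The sequence $\gamma(L^i)/L^i$, $0\le i\le J$, is nonincreasing and lies in $[1/t,\Lambda/t]$. Hence some $u=L^i$ with $i<J$ has $\gamma(Lu)\ge\Lambda^{-1/J}L\gamma(u)$. By subadditivity and \eqref{eq:lip}, for $0\le l\le L$,
\begin{equation}\label{eq:scale}
\gamma(lu)=(l+o(1))\gamma(u),\qquad \varphi(a+lu)-\varphi(a)\le\Lambda l\gamma(u).
\end{equation}

Let $\pi_0$ be the partition given by the first $a$ coordinates. Among these, select $L$ disjoint groups of $u$ coordinates. Among the other coordinates, select $Lu$, and view them as $u$ copies of $\{0,1\}^L$. Given $V\subseteq[L]$ and a partition $\sigma$ of $\{0,1\}^L$ of rank $|V|$, form a partition $x(V,\sigma)$ of rank $a$ from $\pi_0$ by forgetting the groups in $V$ and adjoining $\sigma$ in each copy. The pairs $(V,\sigma)$ form a finite set that does not depend on $J$. On this set, the functions $g(\,\cdot\,|\pi_0)/\gamma(u)$ are bounded and belong to $\Dc$. Let $p\in\Dc$ be a limit point. It is invariant under permutations of $\{0,1\}^L$. Say that $T$ \emph{spans} $S$ if $p(S|T)=0$. We claim the following.
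\begin{enumerate}
\item[(A)] $p(x(V,\sigma))=|V|$.
\item[(B)] If $V'\subseteq V$ and $\sigma'\le\sigma$, then $x(V,\sigma)$ spans $x(V',\sigma')$.
\item[(C)] If $V\cap V'=\emptyset$ and $\sigma,\sigma'$ are independent, then $x(V,\sigma)$ and $x(V',\sigma')$ together span $x(V\cup V',\sigma\vee\sigma')$.
\item[(D)] For fixed $\sigma$ of rank $s$, the set of all $x(V,\sigma)$ has value at most $\Lambda s$.
\end{enumerate}
Property (A) follows from \eqref{eq:scale}. So does (D), because all the partitions involved lie below one refinement of $\pi_0$ of rank $a+su$. For (B), apply \eqref{eq:tri} to $\pi_0,x(V',\sigma'),x(V,\sigma)$. The distances add along this triple, so both terms on the right are $o(\gamma(u))$, and the first term gives (B). For (C), use the triple $x(V,\sigma),\pi_0,x(V',\sigma')$, whose distances also add. The second term shows that its two end elements have joint value $|V|+|V'|$. By (A) and (B), $x(V\cup V',\sigma\vee\sigma')$ has the same value and spans them. They therefore span it.

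\emph{Step 4: Recovering the matroid.} Fix $0<\delta<1$ and an integer $k\ge r_0(E)$. Proposition \ref{prop:exact} for $r_0$ gives strings $Z_e$ of a common length $s\ge\tau(1-\delta)$. Carry out Step 3 with $L\ge ks$ and $L\geq\max_S d_S$.

Take disjoint $s$-sets $V_1,\dots,V_k\subseteq[L]$ and independent partitions $\sigma_1,\dots,\sigma_k$ of rank $s$. For $i\geq2$, the elements $x(V_1,\sigma_i)$ and $x(V_i,\sigma_1)$ span $x(V_i,\sigma_i)$, by (C) and then (B). Repeated use of (C) now shows that
\[
\{x(V_1,\sigma_i):i\in[k]\}\cup\{x(V_i,\sigma_1):i\in[k]\}
\]
spans $x(\bigcup_iV_i,\bigvee_i\sigma_i)$, which has value $ks$. By (D), the first of the two displayed sets has value at least $(k-\Lambda)s$. By invariance, the joint value of $l$ elements $x(V_1,\sigma)$ with independent partitions $\sigma$ depends only on $l$. By submodularity, it is concave in $l$. For $l\le k$, it is therefore at least $(1-\Lambda/k)ls$.

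Since $L\ge d_E$, we can realize the $Z_e$ as partitions of $\{0,1\}^L$ of rank $s$. Put
\[
\tilde p(S)=p(\{x(V_1,Z_e):e\in S\})/s,\qquad S\subseteq E.
\]
Then $\tilde p\in\Dc(E)$. The strings in a basis of $S$ are independent, so $\tilde p(S)\ge(1-\Lambda/k)r_0(S)$. For $S\ne\emptyset$, all probabilities of $Z_S$ are multiples of $2^{-d_S}$, so some partition $\sigma$ of rank $d_S$ determines $Z_S$. Apply (A) and (B) with this $\sigma$ and any $V\supseteq V_1$ of size $d_S$. This gives $\tilde p(S)\le d_S/s\le(r_0(S)+\delta)/(1-\delta)$. Letting $k\to\infty$ and $\delta\to0$ yields $r_0\in\Dc$, the desired contradiction.

\emph{Step 5: The threshold.} If $\eta(G)\le2$, some $f\in\Fc$ for $\Hc(G)$ has $f([n])\le2$, and hence $f(B_j)\le1$ for all $j$. The relation $f(\{j,j'\})=1$ is an equivalence relation. Each nonempty $B_j$ lies in one class, which does not contain $j$. Assign pairwise independent vectors in $\mathbb F_{2^t}^2$ to the classes, for large $t$, and let $v_j$ be the vector of the class of $j$. Then $\sum_jX_jv_j$ is a valid code for $\Ic(G)$ of length at most $2$.
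\end{IEEEproof}

For the opposite direction, we adapt the matroid constructions of \cite{ESG,BKL} and the product argument of \cite{BKL}. Given a loopless matroid $r$ on $E$, let $G_r$ have as vertices the pairs $(e,F)$, where $F$ is a flat and $e\notin F$. Put $B_{(e,F)}=\{(e',F'):e'\in F\}$.

\begin{lemma}\label{lem:Gr}
We have $\eta(G_r)\ge r(E)$, with equality if and only if $r$ is almost entropic. If $r^*$ is almost entropic, then $\beta(G_r)\le r(E)$.
\end{lemma}
\begin{IEEEproof}
Let $h$ attain \eqref{eq:eta}, and put $\tilde h(S)=h(\{(e,F):e\in S\})$. Then $\tilde h(e|S)\ge r(e|S)$ for all $e$ and $S$, so $\tilde h-r$ is nondecreasing. Thus $\eta(G_r)=\tilde h(E)\ge r(E)$, and equality forces $r=\tilde h\in\Ac(E)$. Conversely, if $r\in\Ac(E)$, the rank of the first components is feasible in \eqref{eq:eta}.

Now let $r^*\in\Ac(E)$. Consider the problem on $E$ with parties $(\{e\}|E\setminus(F\cup e),\emptyset)$, one for each vertex $(e,F)$. Since $r^*(e|E\setminus(F\cup e))=1-r(e|F)=0$, Theorem \ref{thm:main} gives codes with lengths tending to $|E|-r^*(E)=r(E)$. Apply these codes to the sums $X_e=\bigoplus_FX_{(e,F)}$. Receiver $(e,F)$ of $\Ic(G_r)$ knows $X_{e'}$ for $e'\notin F\cup e$, so it decodes $X_e$. It also knows every summand of $X_e$ except its own.
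\end{IEEEproof}

\begin{theorem}\label{thm:poly}
There is a constant $\theta>0$ such that, for infinitely many $n$, some digraph on $n$ vertices has $\eta(G)\ge n^\theta\beta(G)$.
\end{theorem}
\begin{IEEEproof}
The lexicographic product $G\bullet G'$ has vertex set $[n]\times[n']$ and $B_{(j,j')}=(B_j\times[n'])\cup(\{j\}\times B'_{j'})$. By \cite[Thm.~2.2]{BKL}, $\beta(G\bullet G')\le\beta(G)\beta(G')$.

Let $h$ be feasible in \eqref{eq:eta} for $G\bullet G'$. For each $j$, the function $S\mapsto h(\{j\}\times S\,|\,B_j\times[n'])$ is feasible for $G'$. Hence $S\mapsto h(S\times[n'])/\eta(G')$ is feasible for $G$, which proves $\eta(G\bullet G')\ge\eta(G)\eta(G')$. By Lemma \ref{lem:Gr}, $\eta(G_{r_0^*})>\beta(G_{r_0^*})$. The lexicographic powers of this digraph give the result.
\end{IEEEproof}

\begin{corollary}
It is undecidable whether the best lower bound obtained from \eqref{eq:chain} equals $R_{\min}$, even for the problems $\Hc(G)$.
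\end{corollary}
\begin{IEEEproof}
In $\Hc(G_r)$, the first components of a sequence satisfying \eqref{eq:chain} are independent in $r$, and every basis arises in this way. The largest $k$ is thus $r(E)$. By Lemma \ref{lem:Gr}, the bound is tight exactly when $r$ is almost entropic. Yashfe \cite{Yashfe} proved that this property of matroids is undecidable, and deleting loops does not affect it.
\end{IEEEproof}

\begin{remark}
We do not know whether $\eta$ is bounded by a function of $\beta$, or whether the two parameters differ on undirected graphs.
\end{remark}

\appendices
\section{Proof of Proposition \ref{prop:exact}}\label{app}

We place $N$ independent samples of an approximate solution in the columns of an array. We then correct its law by a small signed measure, supported on arrays with a few erased entries. The number of erasures per row will not depend on $N$. Deleting that many entries from each row therefore costs little, and we will see that it also makes the measure nonnegative.

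\subsection{Extending and Rounding Marginals}

Let $S$ be an ordered finite set of rows, with alphabets of size at most $q$. Let $\mu^1,\dots,\mu^N$ be distributions on the product of these alphabets, and let $\bar\mu$ be the law of the array with these independent columns.

For $T\subseteq S$, a \emph{$T$-array} has rows $T$ and columns $[N]$, and each entry is a symbol or an erasure. Its \emph{weight} $w(x)$ is the $\bar\mu$-probability of agreeing with all unerased entries of $x$. Let $\Omega_k$ consist of the arrays of positive weight with at most $k$ erasures per row. A \emph{measure} on $T$ is a real function on $T$-arrays, and marginals are formed by summing out rows. A marginal is \emph{proper} if at least one row is summed out. A family of measures on subsets of $S$ is \emph{consistent} if it is compatible with taking marginals. Let $\|\nu\|_k$ be the least $c\in[0,\infty]$ such that $|\nu|\le cw$, with $\|\nu\|_k=\infty$ unless $\nu$ is supported on $\Omega_k$.

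Let $\mathsf E_{e,b}$ push a measure forward by erasing entry $(e,b)$. It is the identity if row $e$ is absent. Put $\mathsf D_{e,b}=1-\mathsf E_{e,b}$. Let $\mathsf R_b$ overwrite column $b$ by an independent sample from a distribution $\rho^b$, restricted to the rows present. All these operators commute with taking marginals. Erasing all of column $b$ annihilates $1-\mathsf R_b$. Telescoping first over columns and then over rows therefore gives
\begin{equation}\label{eq:sweep}
1=\mathsf R_N\cdots\mathsf R_1+\sum_{e\in S}\sum_{b\in[N]}\mathsf D_{e,b}\mathsf L_{e,b},\qquad
\mathsf L_{e,b}=\Big(\prod_{e'<e}\mathsf E_{e',b}\Big)(1-\mathsf R_b)\mathsf R_{b-1}\cdots\mathsf R_1 .
\end{equation}
We also note that conditioning on the unerased entries of one row $x_e$ leaves the columns independent. The new weights are $w(x_e,\cdot)/w(x_e)$.

\begin{lemma}[Extension]\label{lem:ext}
Let $(\nu_T)_{T\subsetneq S}$ be consistent, with $\|\nu_T\|_k\le c$ for all $T$. Then some measure $\nu$ on $S$ has these marginals and satisfies $\|\nu\|_{k+2|S|}=O(c)$. The implied constant depends only on $|S|$ and $N$.
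\end{lemma}
\begin{IEEEproof}
Use induction on $|S|$, taking $\nu=0$ if $S=\emptyset$. Apply \eqref{eq:sweep}, with $\rho^b=\mu^b$, to every $\nu_T$. It suffices to extend each resulting family separately. The first family is $(\nu_\emptyset\bar\mu_T)_T$, which extends to $\nu_\emptyset\bar\mu$.

Fix $(e,b)$, and consider the consistent family $\lambda_T=\mathsf L_{e,b}\nu_T$. Summing $w$ over all values of one entry, including the erasure, gives twice the weight with that entry erased. Thus an erasure operator increases the ratio to $w$ by a factor of at most $2$, and an overwriting operator by at most $2^{|S|}$. At most one erasure is added to each row, so $\|\lambda_T\|_{k+1}=O(c)$.

For each row value $x_e\in\Omega_{k+1}$, apply the induction hypothesis, with the conditioned columns, to the family
\[
\lambda_{T\cup e}(x_e,\cdot)/w(x_e),\qquad T\subsetneq S\setminus e.
\]
Multiply the extensions by $w(x_e)$ and assemble them into a measure $\lambda$ on $S$. Then $\|\lambda\|_{k+2|S|-1}=O(c)$, and $\lambda$ has marginal $\lambda_T$ on every proper $T$ containing $e$. Consequently, $\mathsf D_{e,b}\lambda$ has marginal $\mathsf D_{e,b}\lambda_T$ on every proper $T$, since both vanish when $e\notin T$. Finally, $\|\mathsf D_{e,b}\lambda\|_{k+2|S|}=O(c)$.
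\end{IEEEproof}

The cubes in the next proof play the role of the standard generators for null designs \cite{GJ}.

\begin{lemma}[Rounding]\label{lem:round}
Let $\nu$ be a measure on $S$, supported on $\Omega_k$, whose proper marginals are integer-valued. Then there is an integer-valued measure $\nu'$, supported on $\Omega_{k+2|S|}$, with the same proper marginals and $|\nu'-\nu|\le(Nq)^{|S|}$.
\end{lemma}
\begin{IEEEproof}
A \emph{cube} is a measure $\prod_{e\in S}\mathsf D_{e,b_e}\mathbf 1_x$, where the entries $(e,b_e)$ of $x$ are unerased. Its values are $0,\pm1$, and its proper marginals vanish. Each array lies in the support of at most $(Nq)^{|S|}$ cubes.

We claim that every $\mathbb R/\mathbb Z$-valued measure $\lambda$ on $\Omega_k$ with zero proper marginals is an $\mathbb R/\mathbb Z$-combination of cubes supported on $\Omega_{k+2|S|}$. This is trivial for $S=\emptyset$. Otherwise, let each $\rho^b$ be a point mass in the support of $\mu^b$, so that the operators in \eqref{eq:sweep} have integer coefficients. The first term annihilates $\lambda$, whose total mass is zero. Each $\mathsf L_{e,b}\lambda$ is supported on $\Omega_{k+1}$ and has zero proper marginals. The same is true of each slice on $S\setminus e$ obtained by fixing its row $e$. By induction, with the conditioned columns, the slice is a combination of cubes supported on $\Omega_{k+2|S|-1}$. Restoring row $e$ and applying $\mathsf D_{e,b}$ turns each such cube into zero or a cube on $S$. This proves the claim.

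Apply the claim to $\nu$ modulo $1$. Collect equal cubes, lift their coefficients to $[0,1)$, and subtract the resulting real combination from $\nu$.
\end{IEEEproof}

\subsection{An Approximate Solution}

Call $e\in S$ \emph{free in $S$} if $h(e|S\setminus e)=h(e)$. It is then free in every subset of $S$ that contains it.

Uniform distributions on type classes give the following standard approximation \cite{CY}. Along a sequence $\ell\to\infty$, there are random vectors $(\xi_e)_{e\in E}$ such that every $\xi_S$ is uniform on its support, and the logarithm of the support size is within $\Delta=o(\ell)$ of $\ell h(S)$. We may assume $\Delta\ge\sqrt\ell$.

Put $s_e=\max\{0,\lfloor\ell h(e)-3\Delta\rfloor\}$, and apply to each $\xi_e$ a uniformly random function with values in $\{0,1\}^{s_e}$. Suppose that $e$ is free in $S$ and $s_e>0$. Given $\xi_{S\setminus e}$, the variable $\xi_e$ is uniform on at least $2^{s_e+\Delta}$ values. By the Chernoff bound, a given output receives a fraction $(1\pm2^{-\Delta/3})2^{-s_e}$ of these values, except with probability at most $2\exp(-2^{\Delta/3}/3)$. There are $2^{O(\ell)}$ such events, so we can fix functions that avoid all exceptions. The joint law $\mu$ of the outputs satisfies, uniformly in $z$,
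\begin{align}
\mu_S(z)&=(1+o(1))\,2^{-s_e}\mu_{S\setminus e}(z_{S\setminus e})&&\text{if $e$ is free in $S$},\label{eq:free}\\
\mu_S(z)&=2^{-\ell h(S)+o(\ell)}&&\text{if }\mu_S(z)>0.\label{eq:flat}
\end{align}
Here \eqref{eq:flat} holds because the case $S=\{e\}$ of \eqref{eq:free} shows that each output has at most $2^{o(\ell)}$ preimages.

\subsection{An Exact Signed Solution}

Put $p=|E|$, $k_i=2i(i+1)$ and $k=k_p$. Fix $N>kp$ so large that $\delta N$ exceeds both $kp\,h(E)$ and $p(h(E)+1)$. Take every $\mu^b=\mu$, and let $\ell\to\infty$ with $N$ fixed. Let $\upsilon_e$ be the uniform law on unerased rows $e$, and put
\[
c_S=\lceil\ell Nh(S)\rceil+|S|\,\lceil\ell(h(E)+1)\rceil .
\]
Starting from $\nu_\emptyset=1$, we construct a consistent family $(\nu_S)_{S\subseteq E}$, in order of increasing $|S|$, such that
\begin{enumerate}
\item[(1)] $\|\nu_S-\bar\mu_S\|_{k_{|S|}}=o(1)$;
\item[(2)] $2^{c_S}\nu_S$ is integer-valued;
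\item[(3)] $\nu_S=\nu_{S\setminus e}\otimes\upsilon_e$ for every $e$ that is free in $S$.
\end{enumerate}

Suppose first that $S$ has a free element $e$, and define $\nu_S$ by (3) for this $e$. Property (3) for smaller sets gives consistency. It also gives (3) for any other free element of $S$, since that element is free in $S\setminus e$. Property (2) follows from $c_{S\setminus e}+Ns_e\le c_S$. For (1), apply \eqref{eq:free} to the unerased entries of each column. For every $(S\setminus e)$-array $y$ and unerased row $x_e$, this gives $w(y)\upsilon_e(x_e)=(1+o(1))w(y,x_e)$. Hence (1) passes from $S\setminus e$ to $S$.

Suppose next that $S$ has no free element. Apply Lemma \ref{lem:ext} to $(\nu_T-\bar\mu_T)_{T\subsetneq S}$, and add $\bar\mu_S$ to the extension. The result has marginals $\nu_T$, whose values are multiples of $2^{-c_S}$. Round it to multiples of $2^{-c_S}$ by Lemma \ref{lem:round}, and call the outcome $\nu_S$. The two lemmas add at most $4|S|=k_{|S|}-k_{|S|-1}$ erasures per row. We can take $q\le2^{\ell h(E)}$, so rounding changes each value by at most
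\[
2^{-c_S}(Nq)^{|S|}\le2^{-\ell Nh(S)}(N2^{-\ell})^{|S|}.
\]
By \eqref{eq:flat}, every positive weight of an $S$-array is at least $2^{-\ell Nh(S)-o(\ell)}$. Thus (1) holds, and the construction is complete.

\subsection{Positivity}

For each $I\subseteq[N]$ with $|I|\le k$, fix a distribution on the $k$-element supersets of $I$ in which every superset has a probability that is a positive multiple of $2^{-N}$. Use these distributions, independently in each row, to enlarge the set of erased positions to size exactly $k$.

Consider the image of $\nu_E$ under this operation. It is supported on arrays $x\in\Omega_k$ with exactly $k$ erasures per row. At such an $x$, the term $\bar\mu$ contributes at least $2^{-Np}w(x)$. The arrays that can be mapped to $x$ have at most $2^{kp}$ erasure patterns, and those with any one pattern have total weight $w(x)$. By (1), the contribution of $\nu_E-\bar\mu$ is therefore $o(1)w(x)$ in absolute value. For large $\ell$, the image is nonnegative. Its total mass is $\nu_\emptyset=1$.

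Draw an array from this distribution, and let $Z_e$ be the concatenation of the $N-k$ unerased entries in row $e$. The passage from $\nu_E$ to $(Z_e)_{e\in E}$ acts on each row separately, and it takes $\upsilon_e$ to the uniform law on $(N-k)s_e$ bits. Hence (3) gives part (a) of the proposition.

For part (b), put $\tau=\ell N$ and $d_S=c_S+Np$. By (2), all probabilities of $Z_S$ are multiples of $2^{-d_S}$. The choice of $N$ gives $d_S\le\tau(h(S)+\delta)$ for large $\ell$. Each value of $Z_S$ arises from at most $2^{Np}$ $S$-arrays $x$, each of probability at most $2w(x)$ for large $\ell$, by the same estimate as above. At least $N-kp$ columns of $x$ contain no erasure. By \eqref{eq:flat}, the probability of the value is thus at most
\[
2^{-\ell(N-kp)h(S)+o(\ell)}\le2^{-\tau(h(S)-\delta)}
\]
for large $\ell$. This proves Proposition \ref{prop:exact}.\hfill$\blacksquare$

\begin{thebibliography}{99}
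\bibitem{BK} Y. Birk and T. Kol, ``Informed-source coding-on-demand (ISCOD) over broadcast channels,'' in \emph{Proc. IEEE INFOCOM}, 1998.
\bibitem{BBJK} Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol, ``Index coding with side information,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{DSC} S. H. Dau, V. Skachek, and Y. M. Chee, ``On the security of index coding with side information,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, 2012.
\bibitem{Ong} L. Ong, B. N. Vellambi, P. L. Yeoh, J. Kliewer, and J. Yuan, ``Secure index coding: Existence and construction,'' arXiv:1602.01149, 2016.
\bibitem{LVKS} Y. Liu, B. N. Vellambi, Y.-H. Kim, and P. Sadeghi, ``On the capacity region for secure index coding,'' arXiv:1809.03615, 2018.
\bibitem{source} Y. Liu, L. Ong, P. Sadeghi, N. Aboutorab, and A. Sharififar, ``On converse results for secure index coding,'' arXiv:2105.07211, 2021.
\bibitem{CG} T. H. Chan and A. Grant, ``Network coding capacity regions via entropy functions,'' arXiv:1201.1062, 2012.
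\bibitem{LE} M. Langberg and M. Effros, ``Network coding: Is zero error always possible?'' in \emph{Proc. Allerton Conf.}, 2011.
\bibitem{MAG} M. M. Mojahedian, M. R. Aref, and A. Gohari, ``Perfectly secure index coding,'' arXiv:1504.04494, 2015.
\bibitem{MGA} M. M. Mojahedian, A. Gohari, and M. R. Aref, ``On the equivalency of reliability and security metrics for wireline networks,'' arXiv:1609.04586, 2016.
\bibitem{KT} A. Kupavskii and N. Terekhov, ``Almost entropic matroids and $(k,L)$-systems,'' arXiv:2610.27892, 2026.
\bibitem{RRG} B. Rassouli, F. E. Rosas, and D. G\"und\"uz, ``Data disclosure under perfect sample privacy,'' arXiv:1904.01711, 2019.
\bibitem{Kaced} T. Kaced, ``Information inequalities are not closed under polymatroid duality,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, pp. 4379--4381, 2018.
\bibitem{Csirmaz} L. Csirmaz, ``Secret sharing and duality,'' \emph{J. Math. Cryptol.}, vol. 15, pp. 157--173, 2021.
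\bibitem{Kapre} S. Kapre, ``Duality can increase the complexity of perfect secret sharing,'' arXiv:2612.42440, 2026.
\bibitem{Peng} X. Peng, ``Perfect secret sharing at the almost-entropic optimum,'' Hexagon 2612.02757v1, 2026.
\bibitem{Lasri} O. Lasri, ``Complexity and duality of perfect secret-sharing schemes,'' Hexagon 2612.06235v1, 2026.
\bibitem{Matus07} F. Mat\'u\v s, ``Two constructions on limits of entropy functions,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, 2007, Theorem 2.
\bibitem{MC} F. Mat\'u\v s and L. Csirmaz, ``Entropy region and convolution,'' arXiv:1310.5957, 2013, Lemmas 1 and 3 and Theorem 1.
\bibitem{Matus99} F. Mat\'u\v s, ``Matroid representations by partitions,'' \emph{Discrete Math.}, vol. 203, 1999.
\bibitem{EFW} A. Eskin, D. Fisher, and K. Whyte, ``Coarse differentiation of quasi-isometries I: Spaces not quasi-isometric to Cayley graphs,'' \emph{Ann. of Math.}, vol. 176, 2012.
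\bibitem{LR} J. R. Lee and P. Raghavendra, ``Coarse differentiation and multi-flows in planar graphs,'' \emph{Discrete Comput. Geom.}, vol. 43, 2010.
\bibitem{ESG} S. El Rouayheb, A. Sprintson, and C. Georghiades, ``On the index coding problem and its relation to network coding and matroid theory,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.
\bibitem{BKL} A. Blasiak, R. Kleinberg, and E. Lubetzky, ``Lexicographic products and the power of non-linear network coding,'' arXiv:1108.2489, 2011.
\bibitem{Yashfe} G. Yashfe, ``On the recognition problem for limits of entropy functions,'' arXiv:2509.06302, 2025.
\bibitem{GJ} J. E. Graver and W. B. Jurkat, ``The module structure of integral designs,'' \emph{J. Combin. Theory Ser. A}, vol. 15, 1973.
\bibitem{CY} T. H. Chan and R. W. Yeung, ``On a relation between information inequalities and group theory,'' \emph{IEEE Trans. Inf. Theory}, vol. 48, 2002.
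\end{thebibliography}
\end{document}
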